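# Approximate Spectral Clustering via Few Random Starts: Limits under a Multiplicative Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Gittens, Kambadur and Boutsidis approximate the spectral clustering of $n$ points into $k$ clusters by running subspace iteration from $k$ Gaussian vectors. With a multiplicative spectral gap $\gamma$, this takes about $k\ln n/(2\ln\gamma)$ matrix-vector products. We ask how far this count can be reduced when $k$ and $\gamma$ are fixed, $n$ grows, and only products are charged. Let $L_n=\ln n/(2\operatorname{arccosh}\gamma)$. We prove that any adaptive algorithm needs $(k-5-o(1))L_n$ products to come within a certain inverse polynomial in $k$ of the optimal $k$-means cost, even on Gaussian similarity matrices, while $(k+o(1))L_n$ products suffice. For additive error $\varepsilon k$ with small $\varepsilon$, the coefficient of $L_n$ is at least $\min\{k-5,\varepsilon^{-\Omega(1)}\}$. This bound has the right form: if the embedding has light tails and the location of the gap is known, the coefficient is $O(\varepsilon^{-4})$, independently of $k$. Under the same assumptions, one random start gives a constant-factor approximation, up to a vanishing additive error.

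## 1 Introduction

Suppose that the spectral embedding of a data set consists of $k$ tight clumps, and that we have computed one random vector in the span of the top $k$ eigenvectors. Its entries take roughly $k$ values. Applying a nonlinear function to these entries gives a new vector that is again close to the eigenspace. The first vector cost order $\ln n$ iterations, but the second is almost free. Now suppose that the embedding is a spherical cloud. The same trick yields no new direction, and it seems that we must start again.

The algorithm of Gittens, Kambadur and Boutsidis [7] pays for $k$ starts on every input. Later work reduced this number to $O(\varepsilon^{-2}\ln(k/\varepsilon))$ by random projections [11, 12]. Lower bounds are known for computing eigenvectors [13], but they do not apply to an algorithm that only has to return a partition.

We prove a lower bound for the partition itself. At high accuracy, the leading term of [7] can be improved only by Chebyshev acceleration and by removing at most five columns. At fixed accuracy, the number of starts must grow polynomially in $1/\varepsilon$ until it approaches $k$. We also show that, for light-tailed embeddings and a known gap location, it need not grow with $k$ at all.

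## 2 Spectral clustering: the matrix-vector point of view

Given points $\mathbf x_1,\dots,\mathbf x_n$, let $W_{ij}=e^{-\|\mathbf x_i-\mathbf x_j\|^2}$ for $i\ne j$ and $W_{ii}=0$. Other bandwidths amount to rescaling the points. Let $D$ be the diagonal matrix of row sums, and $\tilde W=D^{-1/2}WD^{-1/2}$. Let $Y\in\mathbb R^{n\times k}$ contain the top $k$ eigenvectors of $\tilde W$, and put $P=YY^T$.

We represent a partition by the matrix $X\in\mathbb R^{n\times k}$ whose columns are the normalized indicators of its parts. As in [3], we measure it by its $k$-means cost on the exact embedding:
$$\operatorname{cost}(X)=\|Y-XX^TY\|_F^2=k-\|Y^TX\|_F^2 .$$
The minimum is denoted by $\mathrm{OPT}$. An additive error $\varepsilon k$ is an $\varepsilon$ fraction of $\|Y\|_F^2$.

**Definition 1.** *The matrix $\tilde W$ has a $\gamma$-gap at $\tau>0$ if its top $k$ eigenvalues are at least $\gamma\tau$ and the others lie in $[-\tau,\tau]$. It is $K$-light if $\|Y-Y'\|_F\le1/\ln n$ for some $Y'$ whose rows satisfy $\frac1n\sum_i\exp(\sqrt n\,\|y_i'\|/K)\le2$.*

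Embeddings with bounded coherence are light, for example.

An algorithm is given $n,k,\gamma,\tau$ and accesses the input through products $v\mapsto\tilde Wv$. It may be randomized and adaptive. Arithmetic is exact, and all other computation is free. Throughout, $n\to\infty$ with the other parameters fixed, except that $\tau$ may depend on $n$. We write
$$L_n=\frac{\ln n}{2\operatorname{arccosh}\gamma}.$$

### 2.1 The baseline algorithm

The algorithm of [7] applies $k$-means to an orthonormal basis of $\tilde W^{2p+1}S$, where $S\in\mathbb R^{n\times k}$ is Gaussian. By [7, Theorem 3], it reaches any fixed accuracy and confidence with $k\ln n/(2\ln\gamma)+O(1)$ products.

## 3 Main result

The following theorem is proved in Section 6.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix $\gamma>1$, $\delta\in(0,1)$ and integers $1\le m\le k-5$. For some $K$ and all large $n$, there are a number $\tau$ and a distribution over $n$-point sets in $\mathbb R^n$ whose matrices $\tilde W$ are $K$-light and have a $\gamma$-gap at $\tau$, such that every algorithm making at most $(m-\delta)L_n$ products returns, with probability $1-o(1)$, a partition with*
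$$\operatorname{cost}(X)\ge\mathrm{OPT}+c\,k\,m^{-27}.$$

Since $\mathrm{OPT}\le k$, this also rules out approximation ratios below $1+cm^{-27}$.

Taking $m=k-5$ shows that, at high accuracy, the count of [7] can be improved by a factor of at most
$$(1+o(1))\cdot\frac{k}{k-5}\cdot\frac{\operatorname{arccosh}\gamma}{\ln\gamma}.$$
This is close to $1$ when $k$ and $\gamma$ are large. The bound covers oversampling, whose benefit was left open in [7], when work is measured by the total number of products.

We next describe an algorithm that shows how close Theorem 2 is to the truth. A *word* is an expression built from symbols $g_1,\dots,g_m$ using rational linear combinations and a unary symbol $\Psi$. Fix an enumeration of the words that starts with $g_1,\dots,g_m$ and lists each word after its subwords. Let $h=\cos+\sin$, applied entrywise. Lemma 4 below approximates $Pf$ to within $\eta\|f\|$ for any given $f$.

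**Approximate Spectral Clustering with $m$ starts:**

1. Draw standard Gaussian vectors $f_1,\dots,f_m\in\mathbb R^n$. Assign to $g_i$ the approximation of $Pf_i$ with $\eta=1/(\sqrt n\ln n)$.
2. Evaluate the first $J$ words. Here $\Psi(v)$ is the approximation of $P\,h(\sqrt n\,v)/\sqrt n$ with $\eta=1/\ln n$.
3. Form the $n\times J$ matrix of these values. Let $\tilde Y$ contain its left singular vectors with singular values at least $(\ln n)^{-1/4}$.
4. Return an optimal $k$-means partition of the rows of $\tilde Y$.

The integer $J\le\sqrt{\ln n}$ tends to infinity slowly and is specified in Section 8.

### 3.1 Number of products

Step 1 takes $(m+o(1))L_n$ products. Step 2 takes $O(J\ln\ln n)=o(\ln n)$ products. The total is $(m+o(1))L_n$.

### 3.2 Approximation bound

The following theorem is proved in Section 8.

**Theorem 3.** *Fix $k$, $\gamma>1$, $K$ and $\varepsilon\in(0,1)$. The following hold uniformly over $K$-light inputs with a $\gamma$-gap at a given $\tau$, with an absolute constant $C$.*

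*(a) If $m=k$, then $\mathbb E\operatorname{cost}(X)\le\mathrm{OPT}+o(1)$. This part does not require lightness.*

*(b) If $m=\min\{k,\lceil C\varepsilon^{-4}\rceil\}$, then $\mathbb E\operatorname{cost}(X)\le\mathrm{OPT}+\varepsilon k+o(1)$.*

*(c) If $m=1$, then $\mathbb E\operatorname{cost}(X)\le121\,\mathrm{OPT}+o(1)$.*

## 4 Related work

**The Simchowitz, El Alaoui and Recht result [13].** This is the closest earlier work. It shows that approximating the top $k$ eigenvectors of a symmetric matrix takes $\Omega(k\ln n/\sqrt{\mathrm{gap}})$ adaptive products. We take from it the spiked Wigner model, the comparison with pure noise through likelihood ratios, and the determinant argument that passes from rank one to higher rank. Its rank-one analysis lets information grow by a factor $\lambda^4$ per query, where $\lambda$ is the spike strength. We need the sharp factor $\lambda^2$, even when the diagonal is known, and an embedding whose clustering depends on every hidden direction. Lower bounds for low-rank approximation [1, 17] also concern the output of a subspace, not a partition.

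**Spectral clustering via random projections.** Tremblay et al. [16] cluster filtered random vectors. Makarychev, Makarychev and Razenshteyn [12] show that $O(\varepsilon^{-2}\ln(k/\varepsilon))$ random directions preserve all $k$-means costs, and Macgregor [11] combines this with the power method. Theorem 3(b) removes the dependence on $k$ from the number of starts. In exchange, compared with [12], it has additive error, a worse dependence on $\varepsilon$, and a tail assumption.

**Power iteration clustering.** Lin and Cohen [10] run $k$-means on a single iterated vector. Theorem 3(c) shows that one start is enough for a ratio independent of $k$, once nonlinear steps are added.

**Nonlinear iterations.** The map $\Psi$ is the basic step of FastICA [8], and similar maps are used for spectral clustering in [2]. The subspaces it preserves are self-consistent in the sense of [14]. We move between such subspaces with Kato's parallel transport [9].

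## 5 Preliminaries

$\|\cdot\|$ is the Euclidean or spectral norm, $P_{\mathcal V}$ is the projector onto $\mathcal V$, and $t_+=\max(t,0)$. The cost of centers $c_1,\dots,c_k$ for a measure $\nu$ is $\int\min_j\|x-c_j\|^2\,d\nu$. For probability measures, its square root is $1$-Lipschitz in the quadratic Wasserstein distance, whatever the centers. The cost of a partition of the rows $y_i$ of $Y$ is the mean squared distance of the points $\sqrt n\,y_i$ to their centroids.

**Lemma 4.** *Given $f$, an algorithm can compute $Pf$ to within $\eta\|f\|$ using $(1+o(1))\ln(1/\eta)/\operatorname{arccosh}\gamma$ products as $\eta\to0$, uniformly over inputs with a $\gamma$-gap at $\tau$.*

*Proof.* Rescale so that $\tau=1$, and compute $\tilde W^jf$ for $j\le p+2k$. Choose any symmetric $A$ with a $\gamma$-gap at $1$ that gives the same vectors. Return the projection of $f$ onto its top $k$ eigenvectors.

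Let $\omega(z)=\prod_j(1-z/\lambda_j)$, where $\lambda_j$ ranges over the $2k$ top eigenvalues of the two matrices. Fix $1<\gamma'<\gamma$ and put $\rho=e^{\operatorname{arccosh}\gamma'}$. Inside the ellipse with foci $\pm1$ and major semi-axis $\gamma'$, the function $1/\omega$ is analytic and bounded by $B=(1-\gamma'/\gamma)^{-2k}$. By Bernstein's theorem [15, Theorem 8.2], some polynomial $q$ of degree $p$ approximates it on $[-1,1]$ to within $2B\rho^{-p}/(\rho-1)$.

Thus $\pi=1-\omega q$ equals $1$ at every $\lambda_j$ and is $O(\rho^{-p})$ on $[-1,1]$. Since $\pi(A)f=\pi(\tilde W)f$, the error is $O(\rho^{-p})\|f\|$. Finally, $\gamma'$ can be arbitrarily close to $\gamma$. ∎

### 5.1 Random Matrix Theory

Let $G\in\mathbb R^{N\times N}$ be symmetric with independent centered Gaussian entries, of variance $1/N$ above the diagonal and $2/N$ on it. Let $U\in\mathbb R^{N\times m}$ be independent of $G$, with i.i.d. $\mathcal N(0,1/N)$ entries. For $\lambda>1$, put
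$$M=\lambda UU^T+G,\qquad\theta=\lambda+1/\lambda.\tag{1}$$

**Lemma 5 (Spectrum of a spiked Wigner matrix [4]).** *As $N\to\infty$, in probability, $\|G\|\to2$, the top $m$ eigenvalues of $M$ tend to $\theta$, and the others have absolute value at most $2+o(1)$.*

Let $Z\in\mathbb R^{N\times m}$ be a uniformly random orthonormal basis of the top eigenspace. The law of $M$ is orthogonally invariant, so $Z$ is Haar distributed. We may therefore write $Z=\Xi(\Xi^T\Xi)^{-1/2}$ with $\Xi$ standard Gaussian.

## 6 Proof of Theorem 2

We first construct a clustering problem that needs every hidden direction. Put $r=m+5$ and $q=\lfloor k/r\rfloor$. Decompose
$$\mathbb R^{k-1}=\mathcal H_0\oplus\mathcal H_1\oplus\dots\oplus\mathcal H_q$$
orthogonally, with $\dim\mathcal H_\beta=m$ for $\beta\ge1$. Then $\dim\mathcal H_0\ge4q$.

Call a law *admissible* if it is a finite mixture, with rational weights, of laws of vectors $s+\sigma\zeta$. Here $s\in\mathcal H_0$ and $\sigma\in\mathbb R$ are fixed, and $\zeta$ is standard Gaussian in one $\mathcal H_\beta$ with $\beta\ge1$. Call a set of $k$ centers *deficient* if, for every $\beta\ge1$, its projection onto $\mathcal H_\beta$ fails to span $\mathcal H_\beta$.

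**Lemma 6.** *Let $z_1,\dots,z_{m+1}$ lie in a space of dimension less than $m$, and let $d_{ij}=\|z_i-z_j\|$. Then $\sum_{i\ne j}(d_{ij}-\kappa)^2\ge\kappa^2/9$ for every $\kappa>0$.*

*Proof.* Take $\kappa=1$. We may assume that all $d_{ij}\le2$. There is a unit vector $a$ with $\sum a_i=0$ and $\sum a_iz_i=0$. Then $\sum_{i\ne j}a_ia_j(d_{ij}^2-1)=1$. By Cauchy–Schwarz, $1\le\sum_{i\neq j}(d_{ij}^2-1)^2\le9\sum_{i\ne j}(d_{ij}-1)^2$. ∎

**Lemma 7.** *There is an admissible law with mean zero and identity covariance for which every deficient set of centers costs at least $2ckm^{-27}$ more than the optimum. Here $c>0$ is an absolute constant.*

*Proof.* Put $R=m+1$ and
$$\omega=r^{-4},\qquad\sigma=400r^3,\qquad\eta=\frac{\omega^2}{r^2\sigma^2},\qquad\kappa=\sqrt{2/\pi}\,\eta\sigma R.$$

*Step 1: a weighted configuration.* Write $k=r_1+\dots+r_q$ with $r\le r_\beta<2r$. Give each block $\beta$ its own orthogonal copy of $\mathbb R^4$ in $\mathcal H_0$. In it, place $r_\beta$ *anchors* $s_i=s(t_i)$ of weight $1$, where
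$$s(t)=(\cos t,\sin t,\cos2t,\sin2t)/\sqrt2,\qquad t_i=2\pi i/r_\beta.$$
These are the vertices of a classical neighborly polytope [6]. Any two of the $k$ anchors are at least $\sqrt2/r$ apart.

For each ordered pair $i\ne j$ among the first $R$ anchors of a block, let
$$p(t)=(1-\cos(t-t_i))(1-\cos(t-t_j)).$$
Its mean is $p_0=1+\frac12\cos(t_i-t_j)$. Define $x_{ij}$ by $\langle x_{ij},s(t)\rangle=2(p_0-p(t))$. Expanding $p$ gives $\|x_{ij}\|\le6$. Add a *cloud* of weight $\eta$, distributed as $x_{ij}+\sigma\zeta$ with $\zeta$ standard Gaussian in $\mathcal H_\beta$.

Write $\Gamma_c(x)=2\langle c,x\rangle-\|c\|^2=\|x\|^2-\|x-c\|^2$. On this cloud, $\Gamma_{s_i}=\Gamma_{s_j}=\Gamma_0$, where $\Gamma_0:=4p_0-1\ge1$. Every other anchor has $\Gamma_{s_l}\le\Gamma_0-16\omega$. Within the block this follows from $p(t_l)\ge4\omega$, and outside it $\Gamma_{s_l}=-1$. Let $B$ be the total cost when the centers are the anchors.

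*Step 2: good centers.* In each block, shift the first $R$ anchors by the vertices of a centered regular simplex in $\mathcal H_\beta$ with edge $\kappa$. Each shift has squared length $\kappa^2m/(2R)$. We have
$$\mathbb E\,2\max(\langle z,\zeta\rangle,\langle z',\zeta\rangle)=\sqrt{2/\pi}\,\|z-z'\|.\tag{2}$$
Hence the shifted centers have cost at most
$$B+q\kappa^2\left(-m/2+\eta m^2/2\right).\tag{3}$$

*Step 3: deficient centers.* Call an anchor *served* if a center lies within $\omega$ of it. Match each served anchor to its nearest center, and call the unmatched centers *spare*. There are as many spare centers as unserved anchors. When estimating the cost of the clouds, we also place a center at each unserved anchor. This can only lower their cost, and it preserves deficiency.

Now each anchor $s_l$ has a center $c_l$ at distance $\rho_l\le\omega$. Fix a cloud $(i,j)$ of block $\beta$, and let $z_l$ be the projection of $c_l$ onto $\mathcal H_\beta$. Since $\|x_{ij}-s_l\|\le7$,
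$$\Gamma_{c_l}\le\Gamma_{s_l}+14\rho_l+2\sigma\langle z_l,\zeta\rangle.$$
Put $A=\Gamma_0+14(\rho_i+\rho_j)+2\sigma\max(\langle z_i,\zeta\rangle,\langle z_j,\zeta\rangle)$. Then
$$\max_c\Gamma_c\le A+\sum_l\big(2\sigma|\langle z_l,\zeta\rangle|-\omega\big)_++\sum_{c\text{ spare}}(\Gamma_c)_+.\tag{4}$$
To see this, note that $A$ bounds $\Gamma_{c_i}$ and $\Gamma_{c_j}$, and that $A$ plus the term $l=i$ is at least $\Gamma_0-\omega\ge0$. For $l\ne i,j$ we have $\Gamma_{c_l}\le\Gamma_0-2\omega+2\sigma\langle z_l,\zeta\rangle$.

We integrate (4) over all clouds, of which each block has at most $r^2$.

- A spare center contributes at most $\eta r^2\sigma^2=\omega^2$, because $\Gamma_c(x)\le\langle c/\|c\|,x\rangle^2$ and the blocks are orthogonal. This is offset by the cost of an unserved anchor.
- Since $(t-\omega)_+\le t^2/(4\omega)$, the middle sum contributes at most $(\eta r^2\sigma^2/\omega)\sum_l\rho_l^2=\omega\sum_l\rho_l^2$.
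- The terms $14(\rho_i+\rho_j)$ contribute at most $28\eta r\rho_i\le\omega\rho_i^2+196\eta^2r^6$ for each of the first $R$ anchors of a block.

By (2), the cost minus $B$ is at least the sum over blocks of
$$(1-2\omega)\sum_{i\le R}\rho_i^2-\frac\kappa R\sum_{i\ne j}d_{ij}-196\eta^2r^7,\qquad d_{ij}=\|z_i-z_j\|.$$
Use $\sum\rho_i^2\ge\sum\|z_i\|^2\ge\frac1{2R}\sum_{i\ne j}d_{ij}^2$, complete the square, and apply Lemma 6 with $\kappa/(1-2\omega)$. Each block contributes at least
$$\frac{\kappa^2}{1-2\omega}\left(\frac1{18R}-\frac m2\right)-196\eta^2r^7\ \ge\ \kappa^2\left(\frac1{18R}-\frac m2-2\omega m\right)-196\eta^2r^7.$$
We have $r^4\ge320mR$, $\eta m\le\omega$ and $R\ge r/3$. Comparison with (3) leaves a gap per block of at least
$$\frac{\kappa^2}{25R}-196\eta^2r^7\ge1000\,\eta^2r^7=\Omega(r^{-25}).$$

*Step 4: normalization.* The second moment matrix of the configuration is at most $3rI$. If its total weight is $w$, divide the weights by $w$ and multiply the points by $\sqrt{w/(3r)}$. Then subtract the mean, which lies in $\mathcal H_0$. We obtain an admissible vector $x$ with covariance $\Sigma\preceq I$ and gap $\Omega(qr^{-26})=\Omega(km^{-27})$.

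It remains to add variance that no center can exploit. The matrix $\Sigma$ is block diagonal and is scalar on each $\mathcal H_\beta$ with $\beta\ge1$. So there is a symmetric admissible vector $z$ with covariance $I-\Sigma$. Take a large integer $T$. The final vector equals $2^iz$ with probability $1/(4^iT)$, for $1\le i\le T$. With the remaining probability $1-\pi_T$ it equals $x/\sqrt{1-\pi_T}$. Its covariance is $I$, and its last component poses the same clustering problem as $x$, after rescaling the centers.

For a center $c\ne0$, put $u_i=2^{-i}\|c\|$ and $v=\langle c/\|c\|,z\rangle$. The integral of $(\Gamma_c)_+$ over the added components is
$$\frac1T\,\mathbb E\sum_i(2u_iv-u_i^2)_+\le\frac8T\,\mathbb Ev^2\le\frac8T,$$
because only terms with $u_i<2v$ are nonzero. The added components therefore cost at least $\mathbb E\|z\|^2-8k/T$ for any centers. By symmetry, they cost at most $\mathbb E\|z\|^2+\pi_T\|c_1\|^2$ for the good centers. For large $T$, half of the gap survives. ∎

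We also need the following result, which is proved in Section 7.

**Theorem 8.** *Fix $\lambda>1$, $m\le k$ and $\delta>0$. Suppose that an algorithm is given the diagonal of the matrix $M$ in (1), makes at most $(m-\delta)\ln N/(2\ln\lambda)$ products with $M$, and outputs $F\in\mathbb R^{N\times k}$ with $\|F\|\le1$. Then $\min_{\|e\|=1}\|F^TZe\|\to0$ in probability, uniformly over algorithms.*

We now combine Lemma 7 and Theorem 8.

*The input.* Write the law of Lemma 7 as a uniform mixture of $A$ components $s_\alpha+\sigma_\alpha\zeta$, with $\zeta\in\mathcal H_{\beta(\alpha)}$. List each component equally often with both signs of $\sigma_\alpha$. Let $N=\lfloor n/A\rfloor$, index $NA$ of the points by pairs $(i,\alpha)$, and give the remaining points zero rows in the following matrices:

- $S$ has row $(i,\alpha)$ equal to $s_\alpha^T/\sqrt{NA}$.
- $E_\beta\in\mathbb R^{n\times N}$ has entry $\sigma_\alpha/\sqrt A$ in row $(i,\alpha)$ and column $i$ when $\beta(\alpha)=\beta$. Its other entries are zero.

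The columns of $\mathbf 1/\sqrt n,S,E_1,\dots,E_q$ are orthonormal.

Choose $\lambda$ slightly larger than $e^{\operatorname{arccosh}\gamma}$, so that $\theta>2\gamma$ and $(m-\delta)L_n\le(m-\delta/2)\ln N/(2\ln\lambda)$ for large $n$. Let $M_1,\dots,M_q$ be independent copies of (1), and set
$$H=\theta SS^T+\sum_\beta E_\beta M_\beta E_\beta^T,\qquad W=\mathbf 1\mathbf 1^T-I+n^{1/4}(H-\operatorname{diag}H).$$

The assertions that follow hold with probability $1-o(1)$. The entries of $H$ are $O(\sqrt{\ln n/n})$, so $W$ is positive off its zero diagonal. For a large number $\Lambda$, the matrix with zero diagonal and entries $\Lambda-\ln W_{ij}$ is negative definite on $\mathbf 1^\perp$. It is therefore the matrix of squared distances of $n$ points in $\mathbb R^n$. Their similarity matrix is $e^{-\Lambda}W$, which has the same normalization as $W$.

*Its spectrum.* Since $H\mathbf 1=0$, all degrees of $W$ are $n+O(1)$. Thus, in spectral norm,
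$$n^{3/4}\tilde W=n^{-1/4}\mathbf 1\mathbf 1^T+H+O(n^{-1/4}).$$
By Lemma 5, $\tilde W$ has a $\gamma$-gap at $\tau=n^{-3/4}(1+\theta/(2\gamma))$. By the Davis–Kahan theorem [5], $Y$ is, up to a rotation, within $O(n^{-1/4})$ of
$$\hat Y=[\,\mathbf 1/\sqrt n,\ S,\ E_1Z_1,\dots,E_qZ_q\,].$$
Replacing each $Z_\beta$ by $\Xi_\beta/\sqrt N$ changes $\hat Y$ by $O(n^{-1/4})$ at most. The law of large numbers now shows that $\tilde W$ is $K$-light for a constant $K$. It also shows that the rows of $\sqrt n\,\hat Y$, without their constant coordinate, converge in Wasserstein distance to the law of Lemma 7.

*The reduction.* Given the diagonals of the $M_\beta$, a product with $\tilde W$ can be computed from one product with each $M_\beta$. Condition on the algorithm's random choices and on all blocks but one, and apply Theorem 8 to $F=E_\beta^TX$. We obtain unit vectors $e_\beta$ with $\|X^TE_\beta Z_\beta e_\beta\|=o(1)$ for every $\beta$.

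Remove the components along the $e_\beta$ from the centroids of $X$ in $\hat Y$. This raises the cost by $\sum_\beta\|X^TE_\beta Z_\beta e_\beta\|^2=o(1)$ and makes the centers deficient. Lemma 7 gives
$$\operatorname{cost}(X)\ge\mathrm{OPT}+2ckm^{-27}-o(1).$$
Finally, condition on the input having the properties stated in the theorem. This changes probabilities by $o(1)$. ∎

## 7 Analysis of Adaptive Products

We may assume that the algorithm is deterministic and that its queries $v_1,\dots,v_T$ are orthonormal, with $T=O(\ln N)$. Let $P_t$ project onto the span of the first $t$ queries, and put $\Lambda=\ln N$. We start with a single hidden direction.

**Lemma 9.** *Fix a unit vector $e\in\mathbb R^m$. Let $u=Ue$ and $\Phi_t=\|P_tu\|^2$. With probability $1-e^{-\Omega(\Lambda^2)}$, every $t<T$ with $\Phi_t\le\Lambda^{-3}$ satisfies*
$$\Phi_{t+1}\le(1+O(1/\Lambda))\,\lambda^2\,\Phi_t+O(\Lambda^3/N).$$

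*Proof.* Condition on $U(I-ee^T)$, which is independent of $u$, and subtract its contribution. Thus we may take $M=\lambda uu^T+G$.

Let $\mathcal S_t$ be the span of the diagonal matrices and of all $v_jz^T+zv_j^T$ with $j\le t$. Let $\Pi_t$ project onto $\mathcal S_t$ in the Frobenius inner product. At time $t$ the algorithm has observed exactly $\Pi_tM$, and its observations determine $\mathcal S_{t+1}$. Define the nondecreasing sequence
$$\kappa_t=\tfrac12\|\Pi_t(uu^T)\|_F^2.$$

*Change of measure.* The matrix $G$ is an isotropic Gaussian of variance $2/N$ in the space of symmetric matrices. The observations amount to successive orthonormal linear measurements. Given $u$, their log-likelihood ratio with respect to the null model $M=G$ is therefore
$$\ell_t=\tfrac N2\lambda\langle\Pi_t(uu^T),M\rangle-K_t,\qquad K_t=\tfrac N2\lambda^2\kappa_t.$$
Let $s=1/\Lambda$. The log-likelihood ratio for the spike $(1+s)\lambda$ is $(1+s)\ell_t-s(1+s)K_t$. Hence $\mathbb E\,e^{s\ell_t-s(1+s)K_t}=1$ in the true model.

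Let $V\ge0$ be any function of $u$ and the observations up to time $t$ whose null expectation is at most $1$. Then $\mathbb E\,Ve^{-\ell_t}\le1$. Two applications of Markov's inequality give, with probability at least $1-2e^{-\Lambda^2}$,
$$\ln V\le(1+s)K_t+2\Lambda^3.\tag{5}$$

In the null model, $u$ is independent of the observations, so $N\Phi_{t+1}$ has the law $\chi^2_{t+1}$. We may take $V=s^{(t+1)/2}e^{(1-s)N\Phi_{t+1}/2}$ and obtain
$$\Phi_{t+1}\le(1+3s)\lambda^2\kappa_t+O(\Lambda^3/N).\tag{6}$$

Next, let $A$ be symmetric and determined at time $t$, with $\|A\|_F=1$. Diagonalizing $A$ shows that $\exp(\pm(Nu^TAu-\operatorname{tr}A)/4)$ has null expectation at most $e^{1/8}$. Take $V=\frac13\exp(|Nu^TAu-\operatorname{tr}A|/4)$ in (5). Since $|\operatorname{tr}A|\le\sqrt N$,
$$|u^TAu|=O(N^{-1/2}+\kappa_t).\tag{7}$$

*The effect of the diagonal.* Let $Q=I-P_{t+1}$, with columns $Q_i$. The space $\mathcal S_{t+1}$ is the orthogonal sum of $\{A:QAQ=0\}$ and the span of the matrices $Q_iQ_i^T$. The squared norm of the projection of $uu^T$ onto the first part is
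$$\|u\|^4-\|Qu\|^4\le2\|u\|^2\Phi_{t+1}.$$

The Gram matrix of the $Q_iQ_i^T$ is $I-2\operatorname{diag}P_{t+1}+P_{t+1}\circ P_{t+1}$, where $\circ$ is the entrywise product. On the indices with $(P_{t+1})_{ii}\le1/4$, it is at least $I/2$. These indices contribute at most
$$2\sum_i(Qu)_i^4\le16\sum_iu_i^4+16\Phi_{t+1}^2.$$
There are at most $4(t+1)$ other indices. So what remains of $\mathcal S_{t+1}$ has an orthonormal basis of $O(\Lambda)$ matrices, and (7) applies to each.

Within the allowed failure probability, $\|u\|^2\le1+s$ and $\max_i|u_i|\le2\Lambda/\sqrt N$. We conclude that $\kappa_0=O(\Lambda^2/N)$ and
$$\kappa_{t+1}\le(1+s)\Phi_{t+1}+8\Phi_{t+1}^2+O(\Lambda\kappa_t^2+\Lambda^2/N).$$

Suppose that $\Phi_t\le\Lambda^{-3}$. Induction gives $\kappa_j\le2\Lambda^{-3}$ for all $j\le t$. Since $\Lambda\kappa_{t-1}^2\le2\Lambda^{-2}\kappa_t$, it follows that $\kappa_t\le(1+2s)\Phi_t+O(\Lambda^2/N)$. Substitute this into (6). ∎

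### 7.1 Proof of Theorem 8

Let $\Delta=\Lambda^5/N$ and $B_t=U^TP_tU+\Delta I$. Apply Lemma 9 on an $N^{-2}$-net of the unit sphere, which has $N^{O(m)}$ points. With probability $1-o(1)$ we have $\|U\|=1+o(1)$ and, for all $t$ and all unit $e$,
$$e^TB_te\le\Lambda^{-3}\quad\Longrightarrow\quad e^TB_{t+1}e\le(1+O(1/\Lambda))\lambda^2\,e^TB_te.$$

Write $B_{t+1}=B_t+aa^T$. Then
$$\frac{\det B_{t+1}}{\det B_t}=1+a^TB_t^{-1}a=\max_{\|e\|=1}\frac{e^TB_{t+1}e}{e^TB_te}.$$
If a maximizer has $e^TB_te\le\Lambda^{-3}$, this ratio is at most $(1+O(1/\Lambda))\lambda^2$. Otherwise, with $B_t'=B_t+\Lambda^{-3}I$, it is at most
$$1+2a^T(B_t')^{-1}a\le(\det B'_{t+1}/\det B'_t)^2.$$
These last bounds have product $O(\Lambda^{6m})$ over all $t$. Hence
$$\det B_T\le\Delta^m\lambda^{2T}N^{o(1)}\le N^{-\delta+o(1)},$$
and some unit $e$ has $\|P_TUe\|=o(1)$. This remains true if we allow $O(1)$ further queries.

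Fix $\eta>0$, choose $j$ with $(2/\theta)^j<\eta$, and let $F'=(M/\theta)^jF$. By Lemma 5, $\|F'-ZZ^TF\|\le\eta+o(1)$. With $k(j+1)$ further queries, we can compute and query the columns of $F'$. Then $\|F'^TUe\|=o(1)$, and so
$$\|F^TZ(Z^TUe)\|\le\eta+o(1).$$

Every unit $z$ in the range of $Z$ satisfies $\lambda\|U^Tz\|^2=z^TMz-z^TGz\ge\theta-2-o(1)$. The square matrix $Z^TU$ therefore has its singular values bounded away from zero. Since $\eta$ was arbitrary, the theorem follows. ∎

## 8 Analysis of Nonlinear Warm Starts

We first pass from matrices to distributions. Let $x$ be a random vector in $\mathbb R^k$ with $\mathbb Exx^T=I$ and $\mathbb Ee^{\|x\|/K}\le2$. Interpret the symbol $\Psi$ as
$$\Psi(\xi)=\mathbb E[h(\langle\xi,x\rangle)\,x].$$
The exponential moment makes this map real analytic. For $g=(g_1,\dots,g_m)$, let $\mathcal C(g)\subseteq\mathbb R^k$ be the span of the values of all words.

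Word values are dense in $\mathcal C(g)$, so $\Psi$ preserves this subspace. Applying $\Psi$ to $\xi$ and $-\xi$ shows that $\mathcal C=\mathcal C(g)$ satisfies
$$\mathbb E\big[e^{\mathrm i\langle\xi,x\rangle}\langle v,x\rangle\big]=0\qquad\text{for all }\xi\in\mathcal C,\ v\perp\mathcal C.\tag{8}$$

For an event $T$, put $a(T)=\mathbb E[1_Tx]/\sqrt{\Pr(T)}$, or $0$ if $T$ is null. Then $\|a(T)\|\le1$. For a subspace $\mathcal V$, let $\operatorname{gain}(\mathcal V)$ be the maximum of $\sum_j\|P_{\mathcal V}a(T_j)\|^2$ over partitions $T_1,\dots,T_k$. It equals $\dim\mathcal V$ minus the optimal $k$-means cost of $P_{\mathcal V}x$.

**Lemma 10.** *Every sequence of inputs as in Theorem 3 has a subsequence, and a vector $x$ as above, along which*
$$\mathrm{OPT}\to k-\operatorname{gain}(\mathbb R^k),\qquad\limsup\mathbb E\operatorname{cost}(X)\le k-\mathbb E\operatorname{gain}(\mathcal C(g)),$$
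*where the $g_i$ are independent standard Gaussian vectors.*

*Proof.* By lightness, the empirical laws of the rows of $\sqrt n\,Y$ have a subsequence converging in Wasserstein distance to the law of such an $x$. This gives the first limit. Let $w_j^{(n)}$ be the value of the $j$th word for the empirical law, with $g_i=Y^Tf_i$. For fixed $g$, it converges to the corresponding value for $x$.

With exact projections, the algorithm would compute $Yw_j^{(n)}$. With probability $1-o(1)$, all $\|f_i\|\le2\sqrt n$. The function $h$ is bounded and Lipschitz, so the error in the $n\times J$ matrix is then at most $C_J/\ln n$, where $C_J$ depends only on the enumeration. We take the largest $J\le\sqrt{\ln n}$ with $C_J\le\sqrt{\ln n}$.

The threshold in Step 3 now gives $\|(I-P)\tilde Y\|=o(1)$, and $\|(I-\tilde Y\tilde Y^T)Yw_j^{(n)}\|=o(1)$ for each fixed $j$. Finitely many words span $\mathcal C(g)$. Hence, for fixed $g$ and uniformly over partitions $X'$,
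$$\|P_{\mathcal C(g)}Y^TX'\|_F-o(1)\le\|\tilde Y^TX'\|_F\le\|Y^TX'\|_F+o(1).$$
Step 4 maximizes the middle term, so $\|Y^TX\|_F^2\ge\operatorname{gain}(\mathcal C(g))-o(1)$. Take expectations, using bounded convergence. ∎

When $m=k$, the first $k$ words already span $\mathbb R^k$, and the last display holds without passing to a limiting law. This proves Theorem 3(a).

The next lemma is the main step. It says that any direction can be moved into $\mathcal C(g)$ without changing its statistics.

**Lemma 11.** *Fix $g_1,\dots,g_{m-1}$. For almost every $g_m$ and every unit vector $e$, there is a continuous path of unit vectors $\xi(u)$, $0\le u\le1$, with $\xi(0)=e$ and $\xi(1)\in\mathcal C(g)$, along which the joint law of*
$$\langle g_1,x\rangle,\ \dots,\ \langle g_{m-1},x\rangle,\ \langle\xi(u),x\rangle$$
*is constant.*

*Proof.* Let $d$ be the largest dimension of $\mathcal C(g)$ as $g_m$ varies. Words are analytic in $g_m$, so almost every $g_m$ attains $d$. Fix such a $g_m$ and $d$ words that are independent there.

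Replace $g_m$ by $(1-u)e+ug_m$. The exterior product of the $d$ words is analytic in $u$ and nonzero at $u=1$. Dividing out its finitely many zeros in $[0,1]$ gives a smooth curve of $d$-dimensional subspaces $\mathcal C_u$. Away from the zeros, $\mathcal C_u$ is the span of all words, by maximality of $d$. By continuity, every $\mathcal C_u$ satisfies (8) and contains $g_1,\dots,g_{m-1}$ and $(1-u)e+ug_m$.

Let $P_u$ project onto $\mathcal C_u$, and solve $\xi'=(P_u'P_u-P_uP_u')\xi$ with $\xi(0)=e$. This is parallel transport [9, §II.4.2], which preserves length and keeps $\xi(u)$ in $\mathcal C_u$. Since $P_uP_u'P_u=0$, we have $\xi'(u)\perp\mathcal C_u$.

Any fixed linear combination $v(u)$ of $g_1,\dots,g_{m-1},\xi(u)$ thus has $v\in\mathcal C_u$ and $v'\perp\mathcal C_u$. By (8), the derivative of $\mathbb Ee^{\mathrm i\langle v(u),x\rangle}$ is zero. So the joint characteristic function is constant. ∎

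It remains to show that these paths stay near the centers of a good clustering. Fix a partition $C_1,\dots,C_k$ that attains $\operatorname{gain}(\mathbb R^k)$.

### 8.1 Proof of Theorem 3(b)

We may assume $m<k$. Put $\vartheta=\sqrt\varepsilon/2$ and $d=m-1$. Choose the constant $C$ so that $d\ge11000\,\vartheta^{-8}$.

*Trimming the clusters.* For each $j$, maximize over $c$ the quantity
$$\mathbb E\big[1_{C_j}\big(2\langle c,x\rangle-\|c\|^2-\vartheta^2\|x\|^2\big)_+\big].$$
It is continuous and vanishes at infinity, so a maximizer exists. Let $T_j\subseteq C_j$ be the event where the integrand is positive, and let $a_j=a(T_j)$. If $T_j$ is not null, optimality forces $c=\mathbb E[x\mid T_j]$. On $T_j$ we then have $2\langle c,x\rangle>\|c\|^2+\vartheta^2\|x\|^2$, which implies $\langle c,x\rangle\ge\vartheta\|c\|\|x\|$.

The maximum is at most $\|a_j\|^2$. Testing with the centroid of $C_j$ shows that it is at least $\|a(C_j)\|^2-\vartheta^2\mathbb E[1_{C_j}\|x\|^2]$. Therefore
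$$\sum_j\|a_j\|^2\ge\operatorname{gain}(\mathbb R^k)-\vartheta^2k.\tag{9}$$

*Estimating one direction.* Fix $j$ with $a=a_j\ne0$. Write $T=T_j$, $e=a/\|a\|$ and $t=\langle e,x\rangle$, so that $t\ge\vartheta\|x\|$ on $T$. Let $y$ and $\hat e$ be the vectors with entries $\langle g_i,x\rangle/\sqrt d$ and $\langle g_i,e\rangle/\sqrt d$, for $i\le d$. Define
$$F(y,t)=(\langle\hat e,y\rangle-t)^2\,1\{t\ge\vartheta\|y\|/4\},\qquad V=\mathbb E_x\big[F(y,t)+t^2\,1\{\|y\|>2\|x\|\}\big].$$

For fixed $x\ne0$, the ratio $\|y\|^2/\|x\|^2$ has mean $1$ and variance $2/d$. Given $y$, the error $\langle\hat e,y\rangle-t$ is Gaussian with mean $t(\|y\|^2/\|x\|^2-1)$ and variance at most $\|y\|^2/d$. Where $F\ne0$, we have $\|y\|^2\le16t^2/\vartheta^2$. Since $\mathbb Et^2=1$,
$$\mathbb E_gV\le\frac1d\left(2+\frac{16}{\vartheta^2}+\frac29\right)\le\frac{19}{\vartheta^2d}.$$

*A barrier for the path.* Take the path of Lemma 11 from $e$, and suppose that it reaches a point $\xi$ with $\|\xi-e\|=\vartheta/2$. Put $s=\langle\xi,x\rangle$. On $T$ we have $s\ge\vartheta\|x\|/2$ and $|t-s|\le t$. If also $\|y\|\le2\|x\|$, then both $s$ and $t$ are at least $\vartheta\|y\|/4$, so
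$$|t-s|\le\sqrt{F(y,t)}+\sqrt{F(y,s)}.$$
The pairs $(y,s)$ and $(y,t)$ have the same law. By Cauchy–Schwarz,
$$\frac{\vartheta^2\|a\|}8=\langle a,e-\xi\rangle=\frac{\mathbb E[1_T(t-s)]}{\sqrt{\Pr(T)}}\le3\sqrt V.$$

Thus, if $V<\vartheta^4\|a\|^2/576$, the path stays within $\vartheta/2$ of $e$, and $\operatorname{dist}(a,\mathcal C(g))^2\le\vartheta^2/4$. In the other case we use $\operatorname{dist}(a,\mathcal C(g))^2\le\|a\|^2$. Markov's inequality gives
$$\mathbb E_g\operatorname{dist}(a,\mathcal C(g))^2\le\frac{\vartheta^2}4+\frac{576\cdot19}{\vartheta^6d}\le2\vartheta^2.$$

Complete $T_1,\dots,T_k$ to a partition by enlarging $T_k$, which loses at most $1$ in the gain. With (9), we obtain
$$\mathbb E\operatorname{gain}(\mathcal C(g))\ge\operatorname{gain}(\mathbb R^k)-3\vartheta^2k-1.$$
Since $k>d\ge4/\varepsilon$, the loss is at most $\varepsilon k$. Lemma 10 finishes the proof. ∎

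### 8.2 Proof of Theorem 3(c)

Let $a_j=a(C_j)$ and $\delta_j=1-\|a_j\|^2$, and let $w_j$ be the $k$-means cost within $C_j$. Both $\sum\delta_j$ and $\sum w_j$ equal $k-\operatorname{gain}(\mathbb R^k)$. With $\Delta_j=\delta_j+w_j$, we claim that almost surely
$$\operatorname{dist}(a_j,\mathcal C(g))^2\le60\Delta_j.\tag{10}$$

We may assume $\Delta_j\le1/60$. Put $p=\Pr(C_j)$, $\varphi=1_{C_j}/\sqrt p$, $e=a_j/\|a_j\|$ and $t=\langle e,x\rangle$. Then $\mathbb E(t-\varphi)^2=2-2\|a_j\|\le2\delta_j$.

Let $\xi$ be any point on the path of Lemma 11 from $e$, and put $s=\langle\xi,x\rangle$. Since $s$ and $t$ have the same law, we can enlarge the probability space and find an event $C'$ such that $(s,1_{C'})$ has the law of $(t,1_{C_j})$. Put $\varphi'=1_{C'}/\sqrt p$ and $b=\Pr(C'\mid C_j)$.

On $C_j$, the variable $s$ is within $L^2$ distance $\sqrt{w_j}$ of a constant. Hence
$$b(1-b)=\min_{v\in\mathbb R}\mathbb E[1_{C_j}(\varphi'-v)^2]\le\big(\sqrt{2\delta_j}+\sqrt{w_j}\big)^2\le3\Delta_j,$$
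and so $\min(b,1-b)\le6\Delta_j\le0.1$. Moreover, $\|\xi-e\|=\|s-t\|_{L^2}$ differs from $\|\varphi'-\varphi\|_{L^2}=\sqrt{2(1-b)}$ by at most $\sqrt{8\Delta_j}$. It follows that either
$$\|\xi-e\|\le\sqrt{40\Delta_j}<0.82\qquad\text{or}\qquad\|\xi-e\|>0.97.$$
The path is continuous and starts at $e$, so the first alternative always holds. This proves (10).

Summing (10) gives $k-\operatorname{gain}(\mathcal C(g))\le121\,(k-\operatorname{gain}(\mathbb R^k))$, and Lemma 10 finishes the proof. ∎

## 9 Concluding Remarks

Under a multiplicative gap with known location, the coefficient of $L_n$ at high accuracy lies between $k-5$ and $k$. For light-tailed inputs and additive error $\varepsilon k$, its worst case over $k$ is $\varepsilon^{-\Theta(1)}$ as $\varepsilon\to0$. We have not determined the exponent, which lies between $1/27$ and $4$.

The hard inputs are high-dimensional, and their nontrivial eigenvalues are $O(n^{-3/4})$. They satisfy the multiplicative hypothesis of [7], but Theorem 2 says nothing about a constant additive gap. Theorem 3 counts only products, and parts (b) and (c) give no explicit bound on how large $n$ must be. It would be interesting to obtain such a bound and to remove the tail assumption.
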